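# Empirical Bayes likelihood inference for analytic priors, without identifiability

Claude

*Autonomous unpublished manuscript*

SUMMARY

Likelihood inference for a hyperparameter usually assumes that the marginal model is regular, which is hard to check when that model is an intractable integral. We give a finite-sample theory whose only smoothness condition is on the prior. Consider $p$ independent units with arbitrary sampling distributions, and a prior that is analytic, in total variation, in a hyperparameter ranging over a $d$-dimensional cube. Under the model, each fixed quantile of the maximized log likelihood ratio is at most $\{1+o(1)\}\,d\log\log p$, whether or not the hyperparameter is identifiable. This gives envelopes of posterior densities with guaranteed coverage. For identically distributed units, the empirical Bayes posterior is as accurate, up to a factor of two, as the minimax estimate from a sample smaller by a factor of order $\log\log p$.

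The leading constant $d$ is sharp for every exponential family prior whose sufficient statistic has a density bounded below on some cube, with worst-case sampling distributions that depend on $p$. The dependence on $p$ disappears for polynomial marginal models of bounded degree. Under a moment condition on the prior, it also disappears for each fixed sampling distribution.

*Keywords*: Empirical Bayes; Hierarchical models; Likelihood ratio; Singular models; Wilks' theorem.

## 1. INTRODUCTION

Casella (2001) showed that a Gibbs sampler can compute the marginal maximum likelihood estimate (MLE) of its own hyperparameter. He proposed reporting the resulting posterior density together with an envelope, obtained by moving the hyperparameter over a likelihood-based confidence set. His central question was in what sense the estimated posterior approximates the true one. His convergence theorem assumes that the marginal MLE is consistent, and his envelope relies on its approximate normality.

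Both assumptions concern the marginal model, which the method is designed never to compute. They can fail even when the prior is perfectly regular. Integrating out the parameters can destroy identifiability, make the information matrix singular, or leave the model so close to singular that limit theory is no guide.

For example, Casella's meta-analysis of 39 trials of ulcer surgery uses a pair of binomial counts from each medical centre, with a Dirichlet-type prior on the two success probabilities. If the centres are nearly homogeneous, the Dirichlet parameters are large and the likelihood is nearly flat in one direction. Priors that are finite mixtures have many more such regions.

We ask what marginal likelihood can guarantee when nothing is assumed about the sampling distributions, which we call the *first stage*. For independent centres and an analytic prior, the worst-case size of the log likelihood ratio turns out to be $d\log\log p$. Guarantees for the envelope and for the estimated posterior follow from the same inequality.

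Earlier work on nonregular likelihoods is mostly of two kinds. The first fixes the model and the true distribution and finds a limit law (Liu and Shao, 2003; Drton, 2009). The closest example is the theory of analytic models of Watanabe (2009). These limits are not uniform near a singularity.

The second uses bracketing entropy (Wong and Shen, 1995), which in our setting gives a bound of order $d\log p$. Removing the logarithm requires control of small Hellinger balls. Gassiat and van Handel (2014) obtain such control for location mixtures, with constants depending on the true mixture. Doss *et al.* (2023) obtain it uniformly for Gaussian location mixtures, and apply it to an estimator other than the MLE.

Finite-sample Wilks theorems are available under quantitative identifiability (Spokoiny, 2012), and for logistic regression and some canonical exponential families (Chardon *et al.*, 2026). An iterated logarithm also appears in normal mixtures with an unbounded mean (Hartigan, 1985; Liu and Shao, 2004), whereas our parameter set is compact. Petrone *et al.* (2014) study the merging of empirical Bayes and Bayes posteriors when the data accumulate about one fixed parameter. We know of no earlier bound of smaller order than $\log p$ that holds for all first stages.

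Section 2 presents the inequality and its sharpness. Section 3 derives the envelope and the accuracy of the estimated posterior. Section 4 gives examples and Section 5 is a discussion. Formal statements and proofs are in Appendix A.

## 2. THE MARGINAL LIKELIHOOD RATIO

Independently for $i=1,\dots,p$, let

$$
X_i\sim f_i(x|\theta_i),\qquad \theta_i\sim\pi_i(\theta|\psi),\qquad \psi\in\Psi\subset\mathbb R^d. \tag{1}
$$

All densities are with respect to $\sigma$-finite measures. Write $m_i(x|\psi)=\int f_i(x|\theta)\pi_i(\theta|\psi)\,d\theta$ and $\ell(\psi)=\sum_i\log m_i(X_i|\psi)$. The centres are *identical* if $f_i$ and $\pi_i$ do not depend on $i$.

For $\rho>1$, let $E_\rho\subset\mathbb C$ be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Our main condition involves only the prior.

**(A)** $\Psi=[-1,1]^d$. Each map $\psi\mapsto\pi_i(\cdot|\psi)$ extends to a holomorphic $L^1$-valued function on $E_\rho^d$, with $\int|\pi_i(\theta|z)|\,d\theta\le A$ there.

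Any rectangle can be rescaled to this cube. Integration against $f_i$ is a contraction on $L^1$, so $m_i$ inherits (A) with the same $\rho$ and $A$, whatever the first stage. We use the version of $m_i$ that is continuous in $\psi$, which Lemma A.3 provides. Under (A), put

$$
N=\left\lceil\frac{2}{\log\rho}\left\{\log(2Ap^2)+d\log\frac{2}{1-\rho^{-1/2}}\right\}\right\rceil, \tag{2}
$$

so that $N$ is of order $\log p$. An alternative condition allows unbounded parameter sets.

**(P)** $\Psi\subset\mathbb R^d$ is arbitrary and $m_i(x|\psi)=P_{i,x}(\psi)/Q(\psi)$. Here $P_{i,x}$ and $Q$ are polynomials of degree at most $N$, with $N\ge1$, and $Q$ is positive on $\Psi$ and does not depend on $i$ or $x$.

Let the $X_i$ be independent with true densities $q_i$, which need not belong to the model. With $h^2(q,m)=1-\int\sqrt{qm}$, define

$$
R(\psi)=\prod_{i=1}^p\frac{m_i(X_i|\psi)}{q_i(X_i)},\qquad D(\psi)=\sum_{i=1}^p h^2\{q_i,m_i(\cdot|\psi)\}.
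$$

Theorem A.1 states that under (A) or (P), for $1/2\le\alpha<1$,

$$
E\sup_{\psi\in\Psi}\Big[R(\psi)^{\alpha}e^{(1-\alpha)D(\psi)}\Big]\le100\left(\frac{64N}{1-\alpha}\right)^d. \tag{3}
$$

Suppose now that the model holds at $\psi_0$, and let $\Lambda=\sup_\psi\ell(\psi)-\ell(\psi_0)$. Then (3) bounds $Ee^{\alpha\Lambda}$, whose value under Wilks' limit law is $(1-\alpha)^{-d/2}$. Markov's inequality with $1-\alpha=d/t$ gives

$$
P_{\psi_0}(\Lambda>t)\le100\,(64eNt/d)^d\,e^{-t},\qquad t\ge2d. \tag{4}
$$

Let $t_\delta$ be the smallest $t\ge 2d$ for which the right side is at most $\delta\in(0,1)$. Under (P), $t_\delta$ does not depend on $p$. Under (A), with $d,\rho,A,\delta$ fixed,

$$
t_\delta=d\log\log p+d\log\log\log p+O(1). \tag{5}
$$

The leading term cannot be lowered. Consider any exponential family prior whose $d$-dimensional sufficient statistic has a Lebesgue density bounded below on some cube. Theorem A.4 constructs first stages, common to all centres but depending on $p$, for which

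$$
P_{\psi_0}\{\Lambda\ge(1-\varepsilon)\,d\log\log p\}\to1\qquad\text{for every }\varepsilon>0. \tag{6}
$$

Along this sequence, a likelihood set with any fixed chi-squared cutoff has coverage tending to zero.

For a single first stage the bound can be improved, under the following condition on the prior.

**(B)** The centres are identical and $\Psi=[-1,1]^d$. There is a probability density $\pi_*$, dominating the priors, such that $\pi(\cdot|\psi)/\pi_*$ extends to a holomorphic $L^4(\pi_*)$-valued function on a complex neighbourhood of $\Psi$. Moreover, $\sup_{\psi\in\Psi}\int\{\pi_*/\pi(\cdot|\psi)\}^2\pi_*<\infty$.

Theorem A.3 states that under (B), for each fixed first stage $f$,

$$
\sup_{p\ge1}\ \sup_{\psi_0\in\Psi}\ E_{\psi_0}\sup_{\psi\in\Psi}\Big[R(\psi)^{1/2}e^{D(\psi)/2}\Big]<\infty. \tag{7}
$$

Thus $\Lambda$ has exponential tails uniformly in $p$ and $\psi_0$, including at and near singularities. The constant depends on $f$ and is not explicit.

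## 3. IMPLEMENTATION

The inequality leads to the following version of the envelope.

*Algorithm* For the hierarchy (1), under (A) or (P):

1. Maximize $\ell$, for example with the EM/Gibbs iteration of Casella (2001).
2. Form $S=\{\psi:\ell(\psi)\ge\sup\ell-t_\delta\}$.
3. Report the posterior at the maximizer $\hat\psi$, with the envelope $\{\pi(\theta_i|X_i,\psi):\psi\in S\}$.

Theorem A.2 shows that, for every $p$, every $\psi_0$ and all first stages,

$$
P_{\psi_0}(\psi_0\in S)\ge1-\delta,\qquad P_{\psi_0}\Big\{\sup_{\psi\in S}D(\psi)\le3t_\delta\Big\}\ge1-\delta. \tag{8}
$$

The first inequality says that the envelope contains the true posteriors of all centres simultaneously.

No absolute bound on its width is possible, since the first stage may carry no information. We can, however, compare it with every competing method. Take identical centres, and let $T(\psi)$ be any target with values in a metric space. Define its minimax accuracy from $n$ centres as

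$$
\varepsilon_n(T)=\inf\Big\{\varepsilon:\ \text{some }\tilde T(X_1,\dots,X_n)\text{ has }\inf_{\psi} P_\psi[\operatorname{dist}\{\tilde T,T(\psi)\}\le\varepsilon]\ge\tfrac34\Big\}.
$$

The competitor $\tilde T$ may be tailored to $T$ and to the first stage. If $n=\lfloor p/(24t_\delta)\rfloor\ge1$, then with probability at least $1-\delta$,

$$
\sup_{\psi\in S}\operatorname{dist}\{T(\psi),T(\psi_0)\}\le2\varepsilon_n(T)\quad\text{for all targets }T\text{ simultaneously}. \tag{9}
$$

In particular, let $T_x(\psi)$ be the posterior density at the data value $x$, with the $L^1$ distance. On the same event, for every centre,

$$
\int\big|\pi(\theta_i|X_i,\hat\psi)-\pi(\theta_i|X_i,\psi_0)\big|\,d\theta_i\le2\varepsilon_n(T_{X_i}).
$$

This answers Casella's question for the hierarchy (1) without assuming that $\hat\psi$ is consistent. If any method can estimate the posterior from $n$ centres, marginal maximum likelihood does so, to within twice the error, from order $n\log\log n$ centres.

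If the prior family is wrong, a maximizer $\hat\psi$ still satisfies

$$
E\,D(\hat\psi)\le\inf_\psi\sum_{i=1}^p\mathrm{KL}\{q_i\,\|\,m_i(\cdot|\psi)\}+2\log\{100(128N)^d\}, \tag{10}
$$

where KL denotes Kullback–Leibler divergence.

## 4. PRACTICE

In the ulcer model, the success probabilities of a centre are $w_2+w_3$ and $w_2$, where $(w_1,w_2,w_3)$ is Dirichlet$(a,b,c)$. For a centre with $n$ patients, the binomial likelihood is a homogeneous polynomial of degree $n$ in $w$. In rising factorial notation,

$$
E\big(w_1^jw_2^kw_3^l\big)=\frac{(a)_j(b)_k(c)_l}{(a+b+c)_n},\qquad j+k+l=n.
$$

Hence (P) holds on all of $(0,\infty)^3$, with $Q=(a+b+c)_N$ and $N$ the largest centre size. For these data $N=142$.

Casella sets $a=b$, so $d=2$, and (4) gives $t_{0.05}<33.5$. This cutoff is valid for any number of centres of at most this size, however nearly homogeneous they are. It is far above the chi-squared value $3.0$, a point we return to in Section 5.2.

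Next consider an exponential family

$$
\pi(\theta|\psi)=e^{\psi\cdot\tau(\theta)}\pi_0(\theta)/Z(\psi), \tag{11}
$$

with $\Psi=[-1,1]^d$ inside the interior of the natural parameter space. For complex $z$ near $\Psi$, the $L^1$ norm is $Z(\operatorname{Re}z)/|Z(z)|$, which is bounded. So (A) holds. After rescaling, this covers normal, gamma, beta and Dirichlet priors on compact rectangles of natural parameters, and the Laplace prior with unknown scale. It also covers their finite mixtures, since stick-breaking weights are polynomials in the parameters.

If the natural parameter space is all of $\mathbb R^d$, then (B) holds with $\pi_*=\pi_0$. By convexity of $y^{-2}$, it holds for finite mixtures as well. For example, take a $k$-component normal location mixture prior with known variance and bounded means, and any fixed first stage. Since $R(\hat\psi)\ge1$, (7) shows that the fitted marginal density has squared Hellinger risk $O(1/p)$. This is uniform over true mixtures, including those with merging components or vanishing weights.

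## 5. DISCUSSION

### 5.1 *Inference*

Casella's general hierarchy lets the first stage depend on $\psi$. Inequality (3) then holds if (A) is imposed on the joint densities of $(\theta_i,X_i)$, because the proof uses only its consequence for $m_i$.

His hierarchy also has a parameter $\lambda$ shared by all centres. Our results apply conditionally on $\lambda$, with $(\lambda,\psi)$ as the hyperparameter, provided the conditions hold for that pair. They do not extend to the likelihood with $\lambda$ integrated out.

To see this, let $\lambda$ be uniform on $(0,1)$, let $X_i|\lambda\sim N(\psi+\lambda^2,1)$, and take $\psi_0=0$. With $\phi$ the standard normal density, the integrated likelihood is proportional to $k_p(\bar X-\psi)$, where

$$
k_p(y)=\int_0^1\sqrt p\,\phi\{\sqrt p\,(y-\lambda^2)\}\,d\lambda.
$$

Here $k_p(0)\ge\phi(1)p^{1/4}$, while $k_p(\bar X)\to1/(2\lambda)$ in probability. Hence $\Lambda\ge\frac14\log p-O_P(1)$.

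### 5.2 *Computation*

The constants in (3) are conservative. In applications one may use, at each candidate $\psi$, the $(1-\delta)$ quantile of $\Lambda$ under that $\psi$, which can be found by simulation. Apart from simulation error, this quantile is at most $t_\delta$. The calibrated set therefore lies inside $S$ and inherits the accuracy statements in (8) and (9).

Our results concern exact likelihoods and posteriors, and we do not show that EM finds the global maximum. If it stops $\eta$ below the supremum, the set built from its output contains $S$, so coverage is preserved. The radius $3t_\delta$ in (8) becomes $3t_\delta+\eta$.

### 5.3 *Alternatives*

Split likelihood ratios give finite-sample coverage with no smoothness condition (Wasserman *et al.*, 2020), and have been applied to empirical Bayes problems (Nguyen and Gupta, 2023). They use a different statistic and do not bound the full-sample likelihood ratio.

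No alternative method, hierarchical Bayes included, avoids the iterated logarithm in the accuracy bounds. For the priors in (6), Theorems A.2 and A.4 show that the minimax squared Hellinger risk for the marginal density, at the least favourable first stage, has exact order $(\log\log p)/p$.

## APPENDIX A

### A.1 *The likelihood inequality*

The ratio $R$ has degree up to $pN$ in $\psi$. The idea of the proof is that, where $D$ is bounded, only finitely many orders of interaction among the centres matter, so its effective degree is of order $N$.

The first lemma is the classical argument of Fekete and Auerbach. Barvinok (2002) and Bloom *et al.* (2012) use related dimension counts for powers of polynomials. Truncating a likelihood ratio by order of interaction is familiar from the low-degree method (Kunisky *et al.*, 2019).

LEMMA A.1 Let $W$ be a random element of a linear space, of dimension at most $n$, of real functions on a finite set $B$. For $0<\alpha\le1$,

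$$
E\max_{\psi\in B}|W(\psi)|^\alpha\le n\max_{\psi\in B}E|W(\psi)|^\alpha.
$$

*Proof.* Take a basis $v_a$ and choose points $\psi_b\in B$ that maximize $|\det\{v_a(\psi_b)\}|$. By Cramer's rule, $W=\sum_bW(\psi_b)l_b$ with $|l_b|\le1$ on $B$. The points are nonrandom, and $|W|^\alpha\le\sum_b|W(\psi_b)|^\alpha$. ∎

LEMMA A.2 Let $\Psi\subset\mathbb R^d$ be finite, let $N\ge1$, and let $Q$ be a polynomial of degree at most $N$ that is positive on $\Psi$. Let $r_i=P_i/Q$, where the $P_i$ are independent random polynomials of degree at most $N$. Suppose that $r_i\ge0$ and $Er_i\le1$ on $\Psi$. Put $R=\prod_ir_i$ and $D=\sum_i(1-E\sqrt{r_i})$. Then, for $1/2\le\alpha<1$,

$$
E\max_\Psi R^\alpha e^{(1-\alpha)D}\le35\{64N/(1-\alpha)\}^d.
$$

*Proof.* Put $\beta=1-\alpha$, $u_i=\sqrt{r_i}-1$ and $a_i=-Eu_i\in[0,1]$. Then $D=\sum a_i$ and $Eu_i^2\le2a_i$. Hölder's inequality gives $Er_i^\alpha\le(E\sqrt{r_i})^{2\beta}(Er_i)^{1-2\beta}$, so at each $\psi$,

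$$
ER^\alpha\le e^{-2\beta D}. \tag{12}
$$

Define $e_j=e_j(\psi)$ by $\prod_i\{1+z(r_i-1)\}=\sum_{j\ge0}z^je_j$, so that $R=\sum_je_j$. We have the identity

$$
1+z(r_i-1)=(1+zu_i)^2+z(1-z)u_i^2.
$$

For complex $z$ with $|z|=2$, it gives

$$
E|1+z(r_i-1)|\le1+2\operatorname{Re}(z)Eu_i+10Eu_i^2\le1+24a_i.
$$

Independence and Cauchy's coefficient formula now yield

$$
E|e_j|\le2^{-j}e^{24D}. \tag{13}
$$

Both $e_k$ and $R_k=\sum_{j\le k}e_j$ are polynomials of degree at most $kN$ divided by $Q^k$. They lie in a fixed space of dimension at most $n_k=\binom{kN+d}{d}$.

For $s=1,2,\dots$, let $B_s=\{\psi:s-1\le\beta D(\psi)<s\}$ and $k=k_s=\lfloor40s/\beta\rfloor$. If $\psi\in B_s$ and $j>k$, then $24D(\psi)<0.6j$. Since $\log2-0.6>0.093$ and $\alpha\ge1/2$, (13) and Jensen's inequality give

$$
E|e_j|^\alpha\le e^{-0.0465j}.
$$

Combining this with (12), on $B_s$ we have

$$
E|R_k|^\alpha\le e^{2-2s}+\sum_{j>k}e^{-0.0465j}.
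$$

Apply Lemma A.1 on $B_s$ to $R_k$ and to each $e_j$ with $j>k$. As $n_k\le n_j$,

$$
E\max_{B_s}R^\alpha\le n_{k_s}e^{2-2s}+2\sum_{j>k_s}n_je^{-0.0465j}. \tag{14}
$$

It remains to multiply (14) by $e^s$ and sum over $s$. From $n_k=\prod_{l=1}^d(1+kN/l)$ we get

$$
n_{k_s}\le(40N/\beta)^d\binom{s+d}{d},\qquad n_j\le N^d\binom{j+d}{d}.
$$

We use $\sum_{j\ge0}\binom{j+d}{d}y^j=(1-y)^{-d-1}$ and $(1-e^{-1})^{-1}<1.6$. The first terms in (14) contribute at most

$$
e^2(40N/\beta)^d\,1.6^{d+1}\le12(64N/\beta)^d.
$$

In the second terms, $j>k_s$ forces $s<j/80$, and $\sum_{1\le s<j/80}e^s\le1.6e^{j/80}$. They contribute at most

$$
3.2N^d(1-e^{-0.034})^{-d-1}\le96(30N)^d\le23(64N/\beta)^d,
$$

because $64/\beta\ge128$. Adding the two contributions completes the proof. ∎

LEMMA A.3 Let $W$ be a holomorphic $L^1$-valued function on $E_\rho^d$ with norm at most $A$. For each $N$ there are a polynomial $W_N$ of degree at most $N$, with coefficients in $L^1$, and a function $\xi\ge0$ not depending on $\psi$, such that

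$$
|W(\psi)-W_N(\psi)|\le\xi\ \text{ on }[-1,1]^d,\qquad\int\xi\le A\rho^{-N/2}\left(\frac2{1-\rho^{-1/2}}\right)^d.
$$

*Proof.* This is Bernstein's classical estimate. Substitute $(w+w^{-1})/2$ for each coordinate and take the Laurent expansion. The result is a Chebyshev series $W=\sum_\kappa c_\kappa T_\kappa$, with $|T_\kappa|\le1$ on the cube. Cauchy's formula gives $\|c_\kappa\|_1\le2^dA\rho^{-|\kappa|}$, where $|\kappa|=\kappa_1+\dots+\kappa_d$.

Since $\sum|c_\kappa|<\infty$ almost everywhere, the series defines a version of $W$ that is continuous in $\psi$. Keep the terms with $|\kappa|\le N$ and put $\xi=\sum_{|\kappa|>N}|c_\kappa|$. The bound follows from $\rho^{-|\kappa|}\le\rho^{-N/2}\rho^{-|\kappa|/2}$ for $|\kappa|>N$. ∎

THEOREM A.1 For the hierarchy (1) under (A) or (P), and independent observations with arbitrary densities $q_i$, inequality (3) holds.

*Proof.* The function $R$ is continuous in $\psi$, and so is $D$ by Scheffé's lemma. By monotone convergence along a countable dense set, it suffices to bound the maximum over a finite subset of $\Psi$. Under (P), apply Lemma A.2 to $r_i=m_i(X_i|\psi)/q_i(X_i)$.

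Under (A), Lemma A.3 and (2) give real polynomials $\tilde m_i$ of degree at most $N$ with $|m_i-\tilde m_i|\le\xi_i$ and $\int\xi_i\le1/(2p^2)$. Put

$$
r_i(\psi)=\frac{\tilde m_i(X_i|\psi)+\xi_i(X_i)}{(1+p^{-2})\,q_i(X_i)}.
$$

Since $m_i\le\tilde m_i+\xi_i\le m_i+2\xi_i$, these functions satisfy the conditions of Lemma A.2. Let $R'$ and $D'$ be the quantities defined there. Then $R\le(1+p^{-2})^pR'\le eR'$. Also,

$$
E\sqrt{r_i}\le\int\sqrt{q_im_i}+\Big(2\int\xi_i\Big)^{1/2}\le\int\sqrt{q_im_i}+\frac1p,
$$

so $D\le D'+1$. Thus $R^\alpha e^{(1-\alpha)D}\le e\,(R')^\alpha e^{(1-\alpha)D'}$, and $35e<100$. ∎

### A.2 *Accuracy of the envelope*

The passage to (9) is a two-point argument in the manner of Le Cam (1973) and Donoho and Liu (1991). Acharya *et al.* (2017) make a related comparison between maximum likelihood and arbitrary competitors. The form of (10) follows Barron and Cover (1991).

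THEOREM A.2 Assume (A) or (P). If the model holds, then (8) holds, and so does (9) when the centres are identical and $p\ge24t_\delta$. For arbitrary $q_i$, any measurable maximizer $\hat\psi$ satisfies (10).

*Proof.* The first part of (8) is (4). Let $K=100(128N)^d$. The definition of $t_\delta$ gives $\log(K/\delta)\le t_\delta$. By (3) with $\alpha=1/2$ and Markov's inequality, with probability at least $1-\delta$,

$$
D(\psi)\le2t_\delta-\log R(\psi)\quad\text{for all }\psi.
$$

On $S$ we have $\log R\ge-t_\delta$, which proves the second part of (8).

For (9), suppose that $\operatorname{dist}\{T(\psi),T(\psi_0)\}>2\varepsilon_n(T)$. Then some estimator falls in two disjoint balls, each with probability at least $3/4$, under $\psi$ and $\psi_0$ respectively. The two laws of $n$ centres are therefore at total variation distance at least $1/2$, and their Hellinger affinity is at most $\sqrt3/2$. With $h^2=D(\psi)/p$,

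$$
1-nh^2\le(1-h^2)^n\le\sqrt3/2.
$$

Hence $D(\psi)>p/(8n)\ge3t_\delta$. On the second event in (8), which does not depend on $T$, this excludes $\psi$ from $S$.

Finally, (3) and Jensen's inequality give $E\{\log R(\hat\psi)+D(\hat\psi)\}\le2\log K$. For any fixed $\psi$ we have $\log R(\hat\psi)\ge\log R(\psi)$, and $-E\log R(\psi)$ is the sum of divergences in (10). ∎

### A.3 *A fixed first stage*

We use two facts from complex analysis (Gunning and Rossi, 1965, Chapter II). The first is that the ring of germs of holomorphic functions at a point is Noetherian. The second is the following.

*Cartan's theorem with bounds.* Let $g_1,\dots,g_J$ be holomorphic on a neighbourhood $\Omega$ of $z_*$. There are a neighbourhood $\Delta\subset\Omega$ of $z_*$ and a constant $K$ with the following property. If $g$ is bounded and holomorphic on $\Omega$, and its germ at $z_*$ lies in the ideal generated by those of the $g_j$, then $g=\sum_jh_jg_j$ on $\Delta$, with $h_j$ holomorphic and $\sup_\Delta|h_j|\le K\sup_\Omega|g|$.

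THEOREM A.3 Under (B), inequality (7) holds for each fixed first stage $f$.

*Proof.* Let $m_*$ be the marginal density under $\pi_*$. Norms and $E_*$ refer to this law. The ratio $v(\psi)=m(\cdot|\psi)/m_*$ is the conditional expectation of $\pi(\theta|\psi)/\pi_*(\theta)$ given $X$. It is therefore holomorphic into $L^4$, and Jensen's inequality gives $\sup_\Psi\|1/v(\psi)\|_2<\infty$.

Write $z=(\psi,\psi_0)$ and $U(z)=v(\psi)-v(\psi_0)$, and fix $z_*\in\Psi\times\Psi$. We first show that, on a complex neighbourhood $\Delta$ of $z_*$,

$$
U(z)=\sum_{j=1}^Jg_j(z)u_j(z),\qquad g_j(z)=E_*\{\varphi_jU(z)\}, \tag{15}
$$

where the $\varphi_j$ are bounded functions and the $u_j$ are bounded holomorphic $L^4$-valued functions.

Expand $U(z)=\sum_\kappa c_\kappa(z-z_*)^\kappa$, and take $r>0$ with $\sum\|c_\kappa\|_4r^{|\kappa|}<\infty$. The operator $\mathcal Ty=\sum y_\kappa r^{|\kappa|}c_\kappa$ is bounded from $\ell^2$ to $L^4$. On the polydisc $\Omega$ of radius $r/2$ about $z_*$, we have $U(z)=\mathcal Ty(z)$, where $y(z)_\kappa=\{(z-z_*)/r\}^\kappa$.

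For bounded $\varphi$, the functionals $y\mapsto E_*(\varphi\,\mathcal Ty)$ are represented by the vectors of a subspace of $\ell^2$. Its orthogonal complement is $\ker\mathcal T$. By Gram–Schmidt, choose inside this subspace an orthonormal basis $(b_n)$ of its closure. Then $g_n(z)=\langle y(z),b_n\rangle$ has the form required in (15), and $U=\mathcal T\sum_ng_nb_n$. By the Cauchy–Schwarz and Bessel inequalities,

$$
\sum_n\sup_\Omega|g_n|^2\le\sum_n\Big(\sum_\kappa2^{-|\kappa|}|b_{n\kappa}|\Big)^2\le\Big(\sum_\kappa2^{-|\kappa|}\Big)^2<\infty.
$$

Finitely many germs $g_1,\dots,g_J$ generate the ideal of all the $g_n$. Cartan's theorem gives $g_n=\sum_{j\le J}h_{jn}g_j$ on one neighbourhood $\Delta$, with $\sum_n\sup_\Delta|h_{jn}|^2<\infty$. Taking $u_j=\mathcal T\sum_nh_{jn}b_n$ proves (15). Since $E_*U=0$, we may subtract means and assume that $E_*u_j=0$.

Choose a real cube $B\times B'$ centred at $z_*$, so small that the correspondingly rescaled copy of $E_2^{2d}$ lies in $\Delta$. Finitely many such cubes cover $\Psi\times\Psi$. It therefore suffices to bound the supremum over $\psi\in B\cap\Psi$, uniformly in $p$ and $\psi_0\in B'\cap\Psi$. The constants below do not depend on $p$, $\psi_0$ or $s$.

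Consider the shell where $s-1\le D(\psi)<s$, for an integer $s\ge1$. There $\|U\|_1\le(8s/p)^{1/2}$, so $|g_j|\le C_1(s/p)^{1/2}$. Put $u_{J+j}=\sqrt{-1}\,u_j$ and define

$$
W(\gamma,\psi)=\prod_{i=1}^p\Big\{1+C_1(s/p)^{1/2}\sum_{j=1}^{2J}\gamma_j\frac{u_j(\psi,\psi_0)}{v(\psi_0)}(X_i)\Big\}.
$$

By (15), each $\psi$ in the shell has $R(\psi)=W\{\gamma(\psi),\psi\}$ for a nonrandom $\gamma(\psi)\in[-1,1]^{2J}$.

Under $\psi_0$, the variable $u_j/v(\psi_0)$ has mean zero and second absolute moment at most $\|u_j\|_4^2\,\|1/v(\psi_0)\|_2$. This remains true for complex $\psi$. So $W$ is holomorphic into $L^2(P_{\psi_0})$ on the product of the $d+2J$ ellipses, and there

$$
E|W|^2\le(1+C_2s/p)^p\le e^{C_2s}.
$$

Lemma A.3 gives a random polynomial of degree at most $C_3s$, in $d+2J$ variables, that differs from $W$ by at most $\xi$, where $E\xi\le e^{-2s}$. Apply Lemma A.1 to its real part, on finite subsets of the shell. Since $E\sqrt{R(\psi)}\le e^{1-s}$ there,

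$$
E\sup_{\text{shell}}\sqrt R\le(C_3s+1)^{d+2J}(e^{1-s}+e^{-s})+e^{-s}.
$$

Multiplying by $e^{s/2}$ and summing over $s$ proves (7). ∎

### A.4 *Lower bounds*

THEOREM A.4 Let the prior be (11), with $\Psi=[-1,1]^d$ inside the interior of the natural parameter space. Suppose that under $\pi_0$ the statistic $\tau(\theta)$ has a Lebesgue density $g$ that is bounded away from zero on some cube.

(i) For each $\psi_0\in\Psi$ there are first stages $f^{(p)}$, common to all centres and with finite sample spaces, for which (6) holds.

(ii) There are first stages of the same kind such that, for all large $p$, every estimator $\tilde\psi$ satisfies

$$
\sup_{\psi\in\Psi}P_\psi\Big[p\,h^2\{m(\cdot|\tilde\psi),m(\cdot|\psi)\}\ge\tfrac{1}{65}\,d\log\log p\Big]\ge\tfrac23.
$$

*Proof.* Let $n=\lfloor\log p/(\log\log p)^2\rfloor$. Take a product grid in $\Psi$ that contains $\psi_0$ and has $n$ points, spaced $1/n$ apart, in each coordinate. Call its other points $\psi_1,\dots,\psi_J$. Then $J=n^d-1$ and $\log J\sim d\log\log p$.

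We first construct functions $u_1,\dots,u_J$ with

$$
\int u_j(\theta)\pi(\theta|\psi_k)\,d\theta=1(j=k)\quad(0\le k\le J),\qquad\max_j\sup_\theta|u_j(\theta)|\le p^{o(1)}. \tag{16}
$$

Consider one coordinate, with grid values $a_1,\dots,a_n$. Let $[y_0,y_0+w]$ be the corresponding side of the cube on which $g$ is bounded below. The numbers $z_k=e^{a_kw/n}$ are bounded, and are separated by at least a constant times $n^{-2}$. So the Lagrange polynomial $\sum_{l<n}c_lz^l$ that equals one at $z_j$, and zero at the other $z_k$, has coefficients bounded by $(Cn^2)^n$.

Let $v$ take the value $c_l$ on the $(l+1)$th of $n$ equal parts of $[y_0,y_0+w]$, and vanish elsewhere. Then

$$
\int v(y)e^{a_ky}\,dy=1(j=k)\int_{y_0}^{y_0+w/n}e^{a_ky}\,dy,
$$

and the last integral is at least a constant times $1/n$. Normalizing and taking products over the coordinates gives functions $v_j$ on the cube with

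$$
\int v_j(y)e^{\psi_k\cdot y}\,dy=1(j=k),\qquad|v_j|\le e^{C'n\log n}=p^{o(1)}.
$$

Now $u_j=Z(\psi_j)\,v_j(\tau)/g(\tau)$, taken as zero when $\tau$ is outside the cube, satisfies (16).

Let an observation consist of a label $j\in\{1,\dots,J\}$ and a sign $\sigma=\pm1$, with

$$
f^{(p)}(j,\sigma|\theta)=\frac{1+\sigma b\,u_j(\theta)}{2J},\qquad b=\Big(\frac{cJ\log J}{p}\Big)^{1/2}.
$$

For fixed $c>0$ and large $p$, this is a probability distribution, by (16). Its marginal is

$$
m(j,\sigma|\psi_k)=\frac{1+\sigma b\,1(j=k)}{2J}.
$$

For (i), take $c=2$. By Chebyshev's inequality, with probability tending to one the label counts satisfy $M_j=\{1+o(1)\}p/J$ uniformly in $j$. Condition on such labels, and let $Y_j$ be the sum of the signs with label $j$, divided by $\sqrt{M_j}$. Under $\psi_0$ the $Y_j$ are independent, and

$$
\log R(\psi_j)=b\sqrt{M_j}\,Y_j-M_jb^2/2+O(M_jb^3),\qquad M_jb^3\to0.
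$$

Fix $\eta\in(0,1)$. The Berry–Esseen error for $Y_j$ is $O\{(J/p)^{1/2}\}=o(1/J)$. So for large $p$,

$$
P\{Y_j\ge(1-\eta)\sqrt{2\log J}\}\ge J^{-(1-\eta)}.
$$

By independence, some $Y_j$ reaches this level with probability tending to one. Then $\Lambda\ge\{1-2\eta+o(1)\}\log J$, which proves (i).

For (ii), take $c=1/4$. Bounding Kullback–Leibler divergence by chi-squared divergence, the law of the sample under $\psi_j$ has divergence at most $pb^2/J=\frac14\log J$ from its law under $\psi_0$. By Fano's inequality, any rule for identifying $j\in\{1,\dots,J\}$ has maximal error probability at least $3/4-\log2/\log J$.

On the other hand, for distinct $j,k\ge1$,

$$
p\,h^2\{m(\cdot|\psi_j),m(\cdot|\psi_k)\}=\frac{2p}J\Big(1-\frac{\sqrt{1+b}+\sqrt{1-b}}2\Big)\ge\frac{pb^2}{4J}=\frac{\log J}{16}.
$$

By the triangle inequality for $h$, an estimate whose loss $ph^2$ is below $(\log J)/64$ identifies $j$. This proves (ii). ∎

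REMARK The loss of sample size in (9) is also of the right order. In the construction for (ii), let $T_j(\psi)=J\,E_\psi\{\sigma1(\text{label}=j)\}$. Sample means and Chebyshev's inequality give $\varepsilon_{n'}(T_j)\le2(J/n')^{1/2}$ for any sample size $n'$. Since $T_j(\psi_k)=b\,1(j=k)$, estimating every $T_j$ to within $2\varepsilon_{n'}(T_j)$ identifies $k$ as soon as $n'>256p/\log J$. For large $p$, no estimator can do this with probability above $1/3$ at every $\psi$.
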